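\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\newcommand{\DTW}{\mathrm{DTW}}
\newcommand{\LB}[1]{\textnormal{\textsc{LB\_#1}}}
\newcommand{\lbo}{\LB{Obstacle}}
\newcommand{\lbs}{\LB{Square}}
\newcommand{\lbp}{\LB{Petitjean}}
\newcommand{\UE}{\mathbb{U}}
\newcommand{\LE}{\mathbb{L}}
\newcommand{\Rad}{\mathcal{R}}

\begin{document}
\begin{frontmatter}
\title{Obstacle lower bounds for Dynamic Time Warping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic Time Warping (DTW) compares two time series through their cheapest
monotone alignment. That alignment is costly to find, so searches rely on
lower bounds that take time linear in the series length, whatever the window
size. The leading bounds of this kind are \lbp{} and \LB{Webb}, due to Webb
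and Petitjean, and the recent BGLB of Chao et al. Away from the ends of the
series, they all charge for rows and columns of the cost matrix. We introduce
two bounds that charge for rectangles. \lbo{} writes the cost matrix as a
nonnegative combination of rectangles and charges each one the exact cost of
getting past it. With matching treatment of the ends, it is at least as tight
as each of the earlier bounds on every input, in either order of the series.
We compute it in linear time for the absolute and squared distances. The
simpler \lbs{} lies between \lbp{} and \lbo{}, and takes linear time for
every distance to which \lbp{} applies. For every window size, there are
arbitrarily long binary series whose DTW distance is about half their length,
on which both new bounds are exact, while the earlier bounds and even the
optimum of the edge-cover relaxation behind BGLB are zero.
\end{abstract}
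\end{frontmatter}

\section{Introduction}

Dynamic Time Warping (DTW) measures how different two time series are when
each may be locally stretched in time. It was developed for spoken word
recognition \cite{sakoe} and is now a standard tool in time series search and
classification. For series of length $\ell$ and a window of size $w$, the
usual algorithm takes $O(\ell w)$ time. A nearest neighbor search can skip
this computation whenever a lower bound already exceeds the best distance
found so far.

Much work has gone into bounds that take $O(\ell)$ time independently of $w$.
\LB{Keogh} \cite{keogh} was followed by \LB{Improved} \cite{lemire} and
\LB{Enhanced} \cite{tan}, and then by \lbp{} and \LB{Webb} \cite{webb}. The
later GLB \cite{glb} and BGLB \cite{chao} cover other elastic measures as
well. BGLB comes from a general framework, in which a bound is a dual solution
of an edge-cover problem. Apart from terms for the two ends of the series, all
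these bounds use one fact about a warping path: it visits every row and every
column within the window.

We give two bounds that also use the continuity of the path. The first, \lbo{},
is valid under the hypothesis of Theorem~1 of Webb and Petitjean \cite{webb},
and strengthens that theorem to
\begin{multline*}
\max\{\lbp_w(A,B),\ \lbp_w(B,A)\}\\
\le \lbo^3_w(A,B)\le \DTW_w(A,B).
\end{multline*}
The superscript is the number of positions at each end that receive separate
treatment. With the appropriate superscript, \lbo{} dominates each of the other
bounds named above. It can be computed in $O(\ell)$ time when the pairwise
distance is $|x-y|$, $(x-y)^2$ or any other fixed positive integer power of
$|x-y|$. The second bound, \lbs{}, adds a nonnegative closed-form term to
\lbp{}, and takes $O(\ell)$ time with no such restriction on the distance.
Both can equal DTW on inputs for which every bound in the edge-cover framework
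is zero. All our comparisons are theorems; we report no experiments.

Section~\ref{sec:problem} fixes notation and Section~\ref{sec:existing} puts
the earlier bounds in a common form. Section~\ref{sec:obstacle} derives \lbo{},
compares it with those bounds and gives the linear time algorithm.
Section~\ref{sec:square} derives \lbs{}. Section~\ref{sec:tightness} compares
the new bounds with the whole edge-cover framework and with DTW itself, and
Section~\ref{sec:conclusions} concludes.

\section{Problem description}\label{sec:problem}

Let $A=\langle A_1,\ldots,A_\ell\rangle$ and
$B=\langle B_1,\ldots,B_\ell\rangle$ be real series and let $1\le w<\ell$. We
write $[a,b]$ for an interval of integers, and $x^+$ for $\max(x,0)$. The
\emph{cell} $(i,j)\in[1,\ell]^2$ lies in row $i$ and column $j$, and is
\emph{admissible} if $|i-j|\le w$. A \emph{warping path} is a sequence of
admissible cells from $(1,1)$ to $(\ell,\ell)$ with steps $(1,0)$, $(0,1)$ or
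$(1,1)$. Minimizing over warping paths $\mathcal A$ gives
\[
\DTW_w(A,B)=\min_{\mathcal A}\sum_{(i,j)\in\mathcal A}\delta(A_i,B_j).
\]
As usual, the distance $\delta$ is symmetric and nonnegative, with
$\delta(x,x)=0$. Throughout we assume the condition of \cite{webb},
\begin{equation}\label{eq:quad}
\delta(a,b)+\delta(x,y)\ge\delta(a,y)+\delta(x,b)
\qquad\text{whenever } a\le x\le y\le b .
\end{equation}
It holds for $\delta(x,y)=|x-y|^n$ with $n\ge1$, by convexity. We use the
one-sided distance
\[
d(x,y)=\begin{cases}\delta(x,y)&\text{if }x<y\\0&\text{otherwise.}\end{cases}
\]

Each series $S$ is extended to all of $\mathbb Z$ by setting $S_i=S_1$ for
$i<1$ and $S_i=S_\ell$ for $i>\ell$. For a finite interval $W$, we write
$\max_W S$ and $\min_W S$ for the extreme values of $S$ on $W$.

The ends of the series are handled through a parameter $k$, with
$0\le k<\ell/2$. The \emph{core} is $Y=[k+1,\ell-k]$. The two \emph{corners}
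are $[1,k]^2$ and $[\ell-k+1,\ell]^2$, and all other cells are \emph{inner}.
In particular, a cell with a coordinate in $Y$ is inner. Let $C_k$ be the least
cost that a warping path can incur in the first corner, plus the least cost
that one can incur in the second. Thus $C_0=0$ and
$C_1=\delta(A_1,B_1)+\delta(A_\ell,B_\ell)$. The DTW recurrence, run inside
each corner, finds $C_k$ in $O(k\min(k,w))$ time. Running times count
arithmetic operations, comparisons, array accesses and evaluations of $\delta$
at unit cost.

\section{Key existing bounds}\label{sec:existing}

The upper and lower \emph{envelopes} of a series $S$ are
$\UE^S_i=\max_{[i-w,i+w]}S$ and $\LE^S_i=\min_{[i-w,i+w]}S$. Put
\[
\kappa_i=d(\UE^B_i,A_i)+d(A_i,\LE^B_i),\qquad
\kappa'_j=d(\UE^A_j,B_j)+d(B_j,\LE^A_j).
\]
The bounds named in the introduction all have the form
\begin{equation}\label{eq:form}
E+\sum_{i\in Y}\kappa_i+\sum_{j\in Y}v_j,\qquad 0\le E\le C_k,
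\end{equation}
where $v_j=0$ if $\LE^A_j\le B_j\le\UE^A_j$. We state $v_j$ for $B_j>\UE^A_j$.
The case $B_j<\LE^A_j$ is always its mirror image.

\LB{Keogh} \cite{keogh} has $k=0$ and $v_j=0$. For DTW, GLB \cite{glb} has
$k=1$ and $v_j=0$, and takes the better of the two orders of the series.
$\LB{Enhanced}^k$ \cite{tan} also has $v_j=0$. Its end term $E$ adds the least
cost in each of the bands $\{(i,j):\max(i,j)=y,\ |i-j|\le w\}$, $1\le y\le k$,
and in the corresponding bands of the second corner. Every path meets all these
disjoint bands, so $E\le C_k$.

Let $\Omega_i$ be the number between $\LE^B_i$ and $\UE^B_i$ that is nearest
to $A_i$. If $B_j>\UE^\Omega_j$, then every admissible $(i,j)$ has
$\Omega_i<B_j\le\UE^B_i$, and so $\Omega_i=\max(A_i,\LE^B_i)$; compare
\cite[Observation~1]{webb}. Hence
\begin{equation}\label{eq:proj}
B_j>\UE^\Omega_j\quad\Longrightarrow\quad
\UE^\Omega_j=\max\bigl(\UE^A_j,\UE^{\LE^B}_j\bigr).
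\end{equation}
With (\ref{eq:proj}), the next two definitions take the form (\ref{eq:form}).
\LB{Improved} \cite{lemire} has $k=0$ and $v_j=d(\UE^\Omega_j,B_j)$. \lbp{}
\cite[Theorem~1]{webb} has $k=3$ and
\[
v_j=\begin{cases}
d(\UE^A_j,B_j)-d(\UE^A_j,\UE^\Omega_j)&\text{if }B_j>\UE^\Omega_j\\
0&\text{otherwise.}\end{cases}
\]
Its end term, MinLRPaths, adds the cost of $(1,1)$, the least cost of two
successive cells whose larger coordinates are $2$ and $3$, and the
corresponding costs at the other end. Every path contains such cells, so
$E\le C_3$. The variant \LB{Petitjean\_NoLR} has the same $v_j$ and $k=0$.

\LB{Webb} \cite[Theorem~2]{webb} has the same $k$ and $E$ as \lbp{}. It calls
$j$ \emph{free above} if every $i\in Y$ with $|i-j|\le w$ satisfies
$\LE^B_i\le A_i\le\UE^B_i$ or $A_i<\LE^B_i\le\LE^{\UE^A}_i$, and sets
\[
v_j=\begin{cases}
d(\UE^A_j,B_j)&\text{if $j$ is free above}\\
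d(\UE^A_j,B_j)-d(\UE^A_j,\UE^{\LE^B}_j)&
 \text{if not, and }B_j>\UE^{\LE^B}_j>\UE^A_j\\
0&\text{otherwise.}\end{cases}
\]

Chao et al.\ \cite{chao} regard a warping path as an edge cover of a bipartite
graph. For DTW, the dual solutions are the \emph{vertex weightings}: numbers
$u_i,v_j\ge0$ with $u_i+v_j\le\delta(A_i,B_j)$ on every admissible cell. Each
gives the lower bound $\sum_iu_i+\sum_jv_j$. Their linear time instance, BGLB,
has the form (\ref{eq:form}) with $k=1$ and
\[
v_j=\Bigl(\kappa'_j-\max_{i:\,(i,j)\text{ admissible}}\kappa_i\Bigr)^+ .
\]
(We omit the final square root used in \cite{glb,chao}.) The exact row minima
summed by \LB{New} \cite{shen} also form a vertex weighting, but that bound is
computed in $O(\ell\log w)$ time.

Several other ideas lie behind our construction. Sets of cells that every path
must cross are the basis of the bounds of Zhou and Wong \cite{zhou} and of Tan
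et al.\ \cite{tan}. Sakurai et al.\ \cite{sakurai} bound the cost on blocks of
a coarse grid through the ranges of the two series. Blocks formed by runs of
equal values are used in exact algorithms for binary and run-length encoded
series \cite{kuszmaul,froese}. Observation~\ref{obs:mass} below is the standard
decomposition by mixed differences, familiar from Monge matrices \cite{rudolf}.
The term $C_k$ is the direct extension of the end terms of \cite{tan,webb}.

\section{The \lbo{} lower bound}\label{sec:obstacle}

Take $w=1$, $\delta(x,y)=(x-y)^2$ and
\[
A=\langle0,1,0,0,1,1,0,0\rangle,\qquad B=\langle0,0,1,1,0,0,1,0\rangle .
\]
Every row and every column has an admissible cell of cost zero, so none of them
can be charged anything. Yet all cells of the squares $[3,4]^2$ and $[5,6]^2$
cost one, and the window leaves no room to go around either square. Hence
$\DTW_1(A,B)\ge2$. To apply this argument to real series, we first cut the cost
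matrix into layers of rectangles.

Let $V$ be the set of values that occur in $A$ or $B$. Write $\overline s$ for
the successor of $s$ in $V$ and $\underline t$ for the predecessor of $t$. For
$s<t$ in $V$, put
\[
\mu(s,t)=d(s,t)-d(\overline s,t)-d(s,\underline t)
+d(\overline s,\underline t).
\]
The set $V$ is needed only in proofs, and the algorithms never sort it.

\begin{observation}\label{obs:mass}
We have $\mu(s,t)\ge0$, and $\sum_{x\le s<t\le y}\mu(s,t)=d(x,y)$ for all
$x,y\in V$.
\end{observation}
\begin{proof}
If $\overline s=t$ then $\mu(s,t)=\delta(s,t)$. Otherwise
$s<\overline s\le\underline t<t$ and (\ref{eq:quad}) applies. The expression
defining $\mu$ vanishes when $s\ge t$. We may therefore sum it over all
$x\le s<\max V$ and $\min V<t\le y$. This sum telescopes to
$d(x,y)-d(\max V,y)-d(x,\min V)+d(\max V,\min V)=d(x,y)$.
\end{proof}

A \emph{level} is a triple $(+,s,t)$ or $(-,s,t)$ with $s<t$ in $V$, and its
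\emph{mass} is $\mu(s,t)$. A \emph{run} of a subset of $\mathbb Z$ is a maximal
nonempty interval in it. An \emph{obstacle} is a level together with a
rectangle $K=P\times Q$, where
\begin{itemize}
\item at level $(+,s,t)$, $P$ is a run of $\{i:A_i\ge t\}$ and $Q$ is a run of
$\{j:B_j\le s\}$;
\item at level $(-,s,t)$, $P$ is a run of $\{i:A_i\le s\}$ and $Q$ is a run of
$\{j:B_j\ge t\}$.
\end{itemize}
We write $\mu(K)$ for the mass of its level, $P=[p,p']$ and $Q=[q,q']$. Since
the series are extended by constants, every run meets $[1,\ell]$. A run that
contains $1$ starts at $-\infty$, and one that contains $\ell$ ends at
$+\infty$. The obstacles at one level are disjoint, so
Observation~\ref{obs:mass} gives
\begin{equation}\label{eq:layers}
\delta(A_i,B_j)=d(B_j,A_i)+d(A_i,B_j)=\sum_{K\ni(i,j)}\mu(K).
\end{equation}

The \emph{toll} $\nu(K)$ is the least number of inner cells of $K$ on any
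warping path. It is the largest multiple of $\mu(K)$ that can be charged to $K$
when $K$ is considered by itself.

\begin{observation}\label{obs:toll}
Every obstacle has $\nu(K)=\min\{N(K),|P\cap Q\cap Y|\}$, where
\[
N(K)=\min\{|P|,\ |Q|,\ q'-p+1-w,\ p'-q+1-w\}^+ .
\]
\end{observation}
\begin{proof}
The diagonal path has $|P\cap Q\cap Y|$ inner cells in $K$. The \emph{upper
path} consists of the pairs $(x,x+w)$, $1-w\le x\le\ell$, with both coordinates
clipped to $[1,\ell]$. Clipping does not affect membership of a run. So the
number of its cells in $K$ is at most
\begin{equation}\label{eq:upper}
|P\cap(Q-w)|\le\min\{|P|,\ |Q|,\ q'-p+1-w\}^+ .
\end{equation}
Its transpose has at most $\min\{|P|,|Q|,p'-q+1-w\}^+$ cells in $K$. These
three paths show that $\nu(K)$ is at most the stated value.

Conversely, take any warping path, and suppose first that it misses $K$. Let
$(i,j)$ be its first cell with $i\ge p$ and $j\ge q$. Then $j>q'$ or $i>p'$,
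and by symmetry we assume $j>q'$. As $q'\ge1$, there is a preceding cell. Its
column is at least $q'\ge q$, so its row is less than $p$, and thus $i=p$.
Hence $q'+1-p\le j-i\le w$ and $N(K)=0$.

Now suppose that the path meets $K$. By monotonicity, its cells in $K$ form one
segment, from $(i,j)$ to $(i',j')$. Either $(i,j)=(1,1)$, or $i=p$, or $j=q$.
Likewise, either $(i',j')=(\ell,\ell)$, or $i'=p'$, or $j'=q'$.

If $\max(i,j)\le k+1$, every $y\in P\cap Q\cap Y$ satisfies
$\max(i,j)\le y\le\max(i',j')$. The larger coordinate grows by at most one in
each step, so it equals $y$ at some cell of the segment. This gives
$|P\cap Q\cap Y|$ distinct inner cells. If $\min(i',j')\ge\ell-k$, the same
argument applies to the smaller coordinate.

In the remaining case the whole segment is inner, and it contains neither
$(1,1)$ nor $(\ell,\ell)$. It has at least $1+\max(i'-i,j'-j)$ cells. This is
at least $|P|$ if $i=p$ and $i'=p'$, and at least $|Q|$ if $j=q$ and $j'=q'$.
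If $i=p$ and $j'=q'$, then $j\le p+w$ and it is at least $q'-p+1-w$. If $j=q$
and $i'=p'$, it is similarly at least $p'-q+1-w$.
\end{proof}

There are too many obstacles to list. The next observation expresses each toll
as a count of intervals, which will let us sum over all levels at once. For a
finite interval $P=[p,p']$, define
\[
P^{+r}=[p-r,p'+r],\qquad
\Rad(P)=\bigl[\max(1,w+1-|P|),\ w-|P\setminus Y|\bigr].
\]
The set $\Rad(P)\subseteq[1,w]$ may be empty. Let $e(P,Q)$ be the number of
$r\in\Rad(P)$ with $P^{+r}\subseteq Q$, and let $e(P,Q)=0$ if $P$ is infinite.
For any interval $I$, put $h(I)=\min\{(|I|-w)^+,|I\cap Y|\}$.

\begin{observation}\label{obs:split}
Every obstacle has $\nu(K)=h(P\cap Q)+e(P,Q)+e(Q,P)$. Moreover,
\begin{align}
h(I)={}&\#\{x\in[k+1-w,\ell-k]:[x,x+w]\subseteq I\}\nonumber\\
&-\#\{x\in[k+1-w,k]:[x,x+w+|Y|]\subseteq I\}.\label{eq:h}
\end{align}
\end{observation}
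\begin{proof}
Suppose that $p\le q$ and $p'\le q'$, or that $q\le p$ and $q'\le p'$. Then both
$e$ terms vanish and $N(K)=(|P\cap Q|-w)^+$, so Observation~\ref{obs:toll}
gives $\nu(K)=h(P\cap Q)$.

Otherwise we may assume by symmetry that $q<p\le p'<q'$. Then $P$ is finite,
$e(Q,P)=0$, and $N(K)=(|P|-w+m)^+$ with $m=\min\{w,p-q,q'-p'\}$. Let
$f(r)=\min\{(|P|-w+r)^+,|P\cap Y|\}$, so that $\nu(K)=f(m)$ and
$h(P\cap Q)=f(0)$. The difference $f(r)-f(r-1)$ is one if
$1\le|P|-w+r\le|P\cap Y|$, and zero otherwise. For $r\ge1$ this condition says
that $r\in\Rad(P)$. Hence $f(m)-f(0)=e(P,Q)$.

Identity (\ref{eq:h}) is trivial for empty $I$, so let $I=[a,b]$. The first set
in (\ref{eq:h}) is an interval $X$, and
\begin{align*}
|X|&=\min\{|I|-w,\ b-k,\ \ell-k-a+1,\ |Y|+w\}^+,\\
|I\cap Y|&=\min\{|I|,\ b-k,\ \ell-k-a+1,\ |Y|\}^+ .
\end{align*}
Thus $h(I)=\min(|X|,|Y|)$. The second set consists of the $x$ for which both $x$
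and $x+|Y|$ lie in $X$. It has $(|X|-|Y|)^+$ elements, and (\ref{eq:h})
follows.
\end{proof}

A finite interval $P=[p,p']$ is a \emph{peak} of $A$ if $t'_P<t_P$, and a finite
interval $Q=[q,q']$ is a \emph{valley} of $B$ if $s_Q<s'_Q$, where
\begin{align*}
t_P&=\textstyle\min_PA,& t'_P&=\max(A_{p-1},A_{p'+1}),\\
s_Q&=\textstyle\max_QB,& s'_Q&=\min(B_{q-1},B_{q'+1}).
\end{align*}
With $g(W)=d(\max_WB,\min_WA)$, define
\begin{align}
\Phi(A,B)={}&\sum_{x=k+1-w}^{\ell-k}g([x,x+w])
 -\sum_{x=k+1-w}^{k}g([x,x+w+|Y|])\label{eq:windows}\\
&+\sum_{\substack{P\text{ peak of }A\\ r\in\Rad(P)}}
 \Bigl[d\bigl(\max_{P^{+r}}B,\,t_P\bigr)
 -d\bigl(\max_{P^{+r}}B,\,t'_P\bigr)\Bigr]\label{eq:peaks}\\
&+\sum_{\substack{Q\text{ valley of }B\\ r\in\Rad(Q)}}
 \Bigl[d\bigl(s_Q,\,\min_{Q^{+r}}A\bigr)
 -d\bigl(s'_Q,\,\min_{Q^{+r}}A\bigr)\Bigr].\label{eq:valleys}
\end{align}

\begin{theorem}\label{thm:main}
If $\delta$ satisfies (\ref{eq:quad}), then
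\[
\lbo^k_w(A,B)=C_k+\Phi(A,B)+\Phi(B,A)
\]
is a lower bound on $\DTW_w(A,B)$. It is symmetric in $A$ and $B$, and equals
$C_k+\sum_K\mu(K)\nu(K)$, where $K$ ranges over all obstacles.
\end{theorem}
\begin{proof}
Symmetry is immediate. For an optimal warping path $\mathcal A$,
\begin{align}
\DTW_w(A,B)
&\ge C_k+\sum_{\text{inner }(i,j)\in\mathcal A}\delta(A_i,B_j)\label{eq:p1}\\
&=C_k+\sum_K\mu(K)\,
 \#\{\text{inner cells of $\mathcal A$ in $K$}\}\label{eq:p2}\\
&\ge C_k+\sum_K\mu(K)\nu(K)\label{eq:p3}\\
&=C_k+\Phi(A,B)+\Phi(B,A).\label{eq:p4}
\end{align}

\noindent{\bf Notes.}
\begin{itemize}
\item[(\ref{eq:p1}):] the corners are disjoint, and $\mathcal A$ pays at least
$C_k$ in them.
\item[(\ref{eq:p2}):] this is (\ref{eq:layers}), with the sums exchanged.
\item[(\ref{eq:p3}):] this uses the definition of $\nu(K)$ and $\mu(K)\ge0$.
\item[(\ref{eq:p4}):] expand each toll by Observation~\ref{obs:split}, and
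consider the levels $(+,s,t)$. All masses below are evaluated by
Observation~\ref{obs:mass}.

A finite interval $W$ lies in $P\cap Q$ for exactly one obstacle at this level
if $\max_WB\le s$ and $t\le\min_WA$, and for none otherwise. These levels have
total mass $g(W)$. By (\ref{eq:h}), the terms $h(P\cap Q)$ therefore contribute
(\ref{eq:windows}).

A finite interval $P$ is a run of $\{i:A_i\ge t\}$ exactly when
$t'_P<t\le t_P$, which requires $P$ to be a peak. The interval $P^{+r}$ lies in
a run of $\{j:B_j\le s\}$, necessarily unique, exactly when
$\max_{P^{+r}}B\le s$. The mass of the levels that meet both conditions is the
summand of (\ref{eq:peaks}). So the terms $e(P,Q)$ contribute (\ref{eq:peaks}).

For $e(Q,P)$ the conditions are $s_Q\le s<s'_Q$ and $t\le\min_{Q^{+r}}A$, which
gives (\ref{eq:valleys}). Exchanging $A$ and $B$, the levels $(-,s,t)$
contribute $\Phi(B,A)$.\qedhere
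\end{itemize}
\end{proof}

\subsection{Comparison with the existing bounds}

Call an obstacle \emph{large} if $\max(|P|,|Q|)>2w$, and \emph{small} otherwise.
The earlier bounds collect at most the tolls of the large obstacles.

\begin{theorem}\label{thm:dominate}
Let $\Lambda$ be any of \LB{Keogh}, \LB{Improved}, \LB{Enhanced}, \lbp{},
\LB{Petitjean\_NoLR}, \LB{Webb}, GLB and BGLB, with the series in either order,
and let $k$ be its parameter in (\ref{eq:form}). Then
\[
\Lambda\le C_k+\sum_{K\text{ large}}\mu(K)\nu(K)\le\lbo^k_w(A,B).
\]
\end{theorem}
\begin{proof}
The second inequality follows from Theorem~\ref{thm:main}. The middle
expression is symmetric, so it suffices to treat the order $(A,B)$.

Say that $K$ \emph{forces} row $i$ if $i\in P$ and $[i-w,i+w]\subseteq Q$, and
that it forces column $j$ if $j\in Q$ and $[j-w,j+w]\subseteq P$. In either case
$K$ is large and contains all admissible cells of that row or column. The sets
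of levels at which row $i$ and column $j$ are forced are
\begin{align*}
I_i&=\{(+,s,t):\UE^B_i\le s<t\le A_i\}\cup\{(-,s,t):A_i\le s<t\le\LE^B_i\},\\
J_j&=\{(+,s,t):B_j\le s<t\le\LE^A_j\}\cup\{(-,s,t):\UE^A_j\le s<t\le B_j\}.
\end{align*}
Their masses are $\kappa_i$ and $\kappa'_j$. Let $J^*_j$ consist of the levels
in $J_j$ that lie in no $I_i$ with $i\in Y$ and $|i-j|\le w$.

Fix $K$. Select the rows $i\in Y$ that it forces, and those columns $j\in Y$
that it forces for which its level lies in $J^*_j$. A selected row and a
selected column have $|i-j|>w$, so they share no admissible cell. Every path
therefore has a separate inner cell of $K$ in each selected row and column, and
at most $\nu(K)$ of them are selected. Multiplying by $\mu(K)$ and summing
gives
\[
\sum_{i\in Y}\kappa_i+\sum_{j\in Y}\mu(J^*_j)
\le\sum_{K\text{ large}}\mu(K)\nu(K).
\]
As $E\le C_k$, it remains to show $v_j\le\mu(J^*_j)$. By mirror symmetry assume
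$B_j>\UE^A_j$, so that all levels in $J_j$ have sign $-$. For admissible $(i,j)$
we have $A_i\le\UE^A_j$, and hence
\begin{equation}\label{eq:nested}
I_i\cap J_j=\{(-,s,t)\in J_j:t\le\LE^B_i\}.
\end{equation}
\begin{itemize}
\item Let $z\in V$ satisfy $\max(\UE^A_j,\UE^{\LE^B}_j)\le z\le B_j$. By
(\ref{eq:nested}), the levels of $J_j$ with $t>z$ lie in $J^*_j$. They include
those with $s\ge z$, so
\[
\mu(J^*_j)\ge d(\UE^A_j,B_j)-d(\UE^A_j,z)\ge d(z,B_j).
\]
By (\ref{eq:proj}), the choice $z=\UE^\Omega_j$ covers every nonzero $v_j$ of
\LB{Improved} and of both forms of \lbp{}. The choice $z=\UE^{\LE^B}_j$ covers
the second clause of \LB{Webb}.
\item If $j$ is free above, each $i\in Y$ with $|i-j|\le w$ has
$I_i=\emptyset$ or $\LE^B_i\le\LE^{\UE^A}_i\le\UE^A_j$. In both cases
(\ref{eq:nested}) is empty. Thus $J^*_j=J_j$, which covers the first clause of
\LB{Webb}.
\item The sets (\ref{eq:nested}) are nested as $i$ varies. Their union
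therefore has mass at most the largest $\kappa_i$ with $(i,j)$ admissible,
which covers BGLB.\qedhere
\end{itemize}
\end{proof}

Every path contains $(1,1)$ and $(\ell,\ell)$, so (\ref{eq:layers}) shows that
$\lbo^1=\lbo^0$. Consequently the larger of $\lbo^0$ and $\lbo^3$ dominates all
the parameter-free bounds in Theorem~\ref{thm:dominate} at once.

\subsection{Computation in linear time}

A series can have $\Theta(\ell)$ peaks with $\Theta(w)$ values of $r$ each, so
adding up (\ref{eq:peaks}) term by term can be as slow as computing DTW. The
following observation removes the factor $w$.

\begin{observation}\label{obs:diag}
Let $G_0\le\cdots\le G_{n-1}$ and $H_0\le\cdots\le H_{n-1}$, and let $f$ be
computable in constant time. Any batch of $m$ sums of the form
$\sum_{r=0}^{\rho}f(\max(G_{\alpha+r},H_{\beta+r}))$ can be evaluated in
$O(n+m)$ time.
\end{observation}
\begin{proof}
Merging the lists gives the nondecreasing function
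$\theta(\alpha)=\#\{\beta:H_\beta\le G_\alpha\}$. Give the pair $(\alpha,\beta)$
type $G$ if $\beta<\theta(\alpha)$, and type $H$ otherwise. The type names a
list that attains $\max(G_\alpha,H_\beta)$. Call the pair a \emph{start} if
$\alpha=0$, if $\beta=0$, or if its type differs from that of
$(\alpha-1,\beta-1)$. The last case requires
$\theta(\alpha-1)\le\beta\le\theta(\alpha)$. So there are $O(n)$ starts, and
they can be listed in order of $\alpha$ in $O(n)$ time.

Each requested sum is a difference of two prefix sums along a diagonal, on which
$\beta-\alpha$ is constant. Bucket the nonempty prefixes by their last value of
$\alpha$. Sweep $\alpha$ upwards, storing for each diagonal its latest start and
the sum of the terms before that start. From one start until the next, all terms
come from the same list. Their sum is then a difference of two prefix sums of
$f(G_0),f(G_1),\ldots$ or of $f(H_0),f(H_1),\ldots$, which we tabulate in
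advance. Each start and each requested prefix thus takes constant time.
\end{proof}

Call $\delta$ \emph{separable} if
$\delta(x,y)=\sum_{a=1}^{c}f_a(x)\tilde f_a(y)$ for all $x<y$, where $c$ is a
constant and the $f_a$ and $\tilde f_a$ are computable in constant time. By the
binomial theorem, $|x-y|^n$ is separable for every fixed integer $n\ge1$.

\begin{theorem}\label{thm:time}
If $\delta$ is separable, $\lbo^k_w(A,B)$ can be computed in
$O(\ell+k\min(k,w))$ time, with a constant independent of $w$. In particular,
the time is $O(\ell)$ for all $k\le\sqrt\ell$.
\end{theorem}
\begin{proof}
After $O(\ell)$ preprocessing, the minimum or maximum of a series over any
interval can be found in constant time \cite{gabow,bender}. This handles the
$O(\ell)$ terms of (\ref{eq:windows}). Negating and exchanging the series turns
(\ref{eq:valleys}) into (\ref{eq:peaks}), for the separable distance
$\delta(-x,-y)$. So it suffices to evaluate (\ref{eq:peaks}) in $O(\ell)$ time.

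\emph{Peaks and jobs.}
A peak $P$ is a run of $\{i:A_i\ge t_P\}$, and is determined by any position at
which it attains $t_P$. So there are at most $\ell$ peaks. If two peaks
intersect or are adjacent, the one with the smaller $t_P$ contains the other,
by maximality. The peaks thus form a forest under inclusion. The usual stack
construction of the Cartesian tree \cite{gabow} finds it in $O(\ell)$ time. If
$P_1\subsetneq P$ are peaks, then a neighbor of $P_1$ lies in $P$, and so
$t'_{P_1}\ge t_P$.

For each peak create two \emph{jobs}, $(P,t'_P)$ and $(P,t_P)$. Make the first
the parent of the second, and the second the parent of $(P_1,t'_{P_1})$ for
every child $P_1$ of $P$. Going down this forest, intervals never grow and
thresholds never decrease. For a job $(P,t)$, write $\Rad(P)=[r_0,r_1]$ with
$r_0=\max(1,w+1-|P|)$, and $M_r=\max_{P^{+r}}B$. We need
\[
S(P,t)=\sum_{r=r_0}^{r_1}d(M_r,t).
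\]
The sequence $M_r$ is nondecreasing. Call the job \emph{live} if $r_0\le r_1$
and $M_{r_0}<t$. This takes constant time to test, and other jobs have
$S(P,t)=0$. For a live job, let the \emph{cutoff} $\rho$ be the largest
$r\le r_1$ with $M_r<t$. Then
\begin{equation}\label{eq:job}
S(P,t)=\sum_{a=1}^c\tilde f_a(t)\sum_{r=r_0}^{\rho}f_a(M_r).
\end{equation}

\emph{Finding the cutoffs.}
We have $\rho=\min(r_1,\rho_L,\rho_R)$. Here $\rho_L$ is the largest $r\le w$
such that $B<t$ throughout $[p-r,p]$, and $\rho_R$ is defined likewise with
$[p',p'+r]$. We find all $\rho_L$ in one pass down the forest. A mirrored pass
finds all $\rho_R$.

Each job receives from its parent a pointer $\lambda$ such that $B_u<t$ for all
$\lambda\le u\le p'$. Roots receive $\lambda=\infty$. A live job replaces
$\lambda$ by $\min(\lambda,p-r_0)$. It then decreases $\lambda$ by one for as
long as $\lambda>p-w$ and $B_{\lambda-1}<t$, and sets
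$\rho_L=\min(w,p-\lambda)$. Other jobs leave $\lambda$ unchanged. The final
pointer is valid for every child, because the threshold does not decrease and
$p'$ does not increase.

A unit step lands on a position $u$ with $p-w\le u<p-r_0\le p'-w$, so that
$u+w\in P$. If two jobs stepped onto the same $u$, their peaks would intersect,
and one job would be a descendant of the other. But that descendant would
receive a pointer $\lambda\le u$, and could not step onto $u$. So there are at
most $\ell$ unit steps in total.

\emph{Evaluating the inner sums.}
For a live job, $P^{+r_0}$ has more than $w$ elements. Let $z\le z'$ be the
first and last multiples of $w$ in it, and call $(z,z')$ the job's
\emph{anchor}. For $r_0\le r\le\rho$ we have $P^{+r}=[z-\alpha,z'+\beta]$ with
$0\le\alpha,\beta<2w$, and both $\alpha$ and $\beta$ increase by one with $r$.
Moreover $M_r=\max(G_\alpha,H_\beta)$, where the lists
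\[
G_\alpha=\max_{[z-\alpha,z']}B,\qquad H_\beta=\max_{[z,z'+\beta]}B
\]
are nondecreasing and depend only on the anchor. Group the live jobs by anchor,
using radix sort. By Observation~\ref{obs:diag}, the sums (\ref{eq:job}) for a
group of $m$ jobs take $O(w+m)$ time.

It remains to show that there are $O(\ell/w)$ anchors. The intervals $P^{+r_0}$
lie in $[1-w,\ell+w]$, which contains $n=O(\ell/w)$ multiples of $w$. At most
$3n$ anchors have $z'-z\le2w$. These include the anchors of all peaks with
$|P|\le w$, since then $|P^{+r_0}|=2w+2-|P|\le2w+1$. All other peaks have
$r_0=1$. As disjoint peaks are not adjacent, any two intervals $P^{+1}$ are
nested or share at most an endpoint. The remaining anchors therefore give
nonempty sets of gaps between successive multiples of $w$, any two of which are
nested or disjoint. There are fewer than $2n$ such sets.
\end{proof}

Algorithm~\ref{alg:obstacle} summarizes the computation.

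\begin{algorithm}[t]
\begin{algorithmic}
\Procedure{LB\_Obstacle}{series $A$, series $B$, window $w$, corner size $k$}
\State prepare range minimum and maximum queries on $A$ and $B$
\State \Return $C_k+\textsc{Phi}(A,B)+\textsc{Phi}(B,A)$
\EndProcedure
\Procedure{Phi}{$A$, $B$}
\State $b\leftarrow$ the value of (\ref{eq:windows})
\State build the forest of jobs of $A$ and mark the live jobs
\State find their cutoffs in two passes down the forest
\For{each anchor $(z,z')$ of a live job}
  \State build $G_0,\ldots,G_{2w-1}$ and $H_0,\ldots,H_{2w-1}$
  \State evaluate (\ref{eq:job}) for its jobs
  \Comment{Observation~\ref{obs:diag}}
\EndFor
\State $b\leftarrow b+\sum_P[S(P,t_P)-S(P,t'_P)]$
\State $b\leftarrow b+{}$the value of (\ref{eq:valleys})
  \Comment{The same steps, mirrored}
\State \Return $b$
\EndProcedure
\end{algorithmic}
\caption{Linear time evaluation of \lbo{}}\label{alg:obstacle}
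\end{algorithm}

\section{The \lbs{} lower bound}\label{sec:square}

By Theorem~\ref{thm:dominate}, any charge on the small obstacles that stays
within their tolls can be added to an earlier bound. One such charge needs only
sliding minima and maxima, and does not require $\delta$ to be separable. For
$W=[x,x+w]\subseteq Y$, put
\[
a=\min_WA,\qquad a'=\max_W\LE^A,\qquad b=\max_WB,\qquad b'=\min_W\UE^B,
\]
and define
\begin{gather*}
\tau_x(A,B)=d(b,a)-d(b',a)-d(b,a')+d(b',a'),\\
T_k=\sum_{x=k+1}^{\ell-k-w}\bigl[\tau_x(A,B)+\tau_x(B,A)\bigr].
\end{gather*}

\begin{theorem}\label{thm:square}
If $\delta$ satisfies (\ref{eq:quad}), then every $\tau_x$ is nonnegative and
$T_k$ can be computed in $O(\ell)$ time. For every $\Lambda$ and $k$ as in
Theorem~\ref{thm:dominate}, $\Lambda+T_k\le\lbo^k_w(A,B)$. In particular,
\[
\lbs_w(A,B)=\lbp_w(A,B)+T_3
\]
is a lower bound on $\DTW_w(A,B)$ that can be computed in $O(\ell)$ time.
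\end{theorem}
\begin{proof}
For each $i\in W$, the interval $[i-w,i+w]$ contains $W$. Hence $b\le b'$ and
$a'\le a$. By Observation~\ref{obs:mass}, $\tau_x(A,B)$ is the total mass of the
levels $(+,s,t)$ with $b\le s<b'$ and $a'<t\le a$, and so is nonnegative.

At each of these levels, exactly one obstacle has $W\subseteq P\cap Q$. If
$|Q|>2w$, then some interval of $2w+1$ elements contains $W$ and lies in $Q$.
Its center $i$ lies in $W$ and has $\UE^B_i\le s$, contradicting $s<b'$.
Similarly $|P|>2w$ would contradict $a'<t$. So the obstacle is small. The same
holds for $\tau_x(B,A)$ and the levels $(-,s,t)$.

An obstacle is counted at most once for each $x$ with
$[x,x+w]\subseteq P\cap Q\cap Y$. By Observation~\ref{obs:split}, the number of
such $x$ is $(|P\cap Q\cap Y|-w)^+\le h(P\cap Q)\le\nu(K)$. Thus
\begin{equation}\label{eq:small}
T_k\le\sum_{K\text{ small}}\mu(K)\nu(K),
\end{equation}
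and the inequalities follow from Theorems~\ref{thm:main}
and~\ref{thm:dominate}. Sliding minima and maxima take $O(\ell)$ time
\cite{lemire}, as does \lbp{} \cite{webb}.
\end{proof}

Each of $a$, $a'$, $b$ and $b'$ depends on only one series, so these values can
be stored with its envelopes. The additional work for a pair of series is then
one pass, which can be abandoned early because its terms are nonnegative. The
same pass can follow \LB{Webb} or BGLB.

\section{Tightness}\label{sec:tightness}

\subsection{Beyond vertex weightings}

No choice of vertex weights, however much time is spent on it, comes within any
fixed factor of the new bounds on all inputs.

\begin{theorem}\label{thm:separation}
For all integers $w\ge1$, $n\ge1$ and $c\ge3$ there are binary series $A$ and
$B$ of length $(4n+2)w+2c$ such that, for all $k\le c$,
\[
\lbs_w(A,B)=\lbo^k_w(A,B)=\DTW_w(A,B)=2nw\,\delta(0,1),
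\]
while every vertex weighting and every bound of the form (\ref{eq:form}), in
either order of the series, is zero.
\end{theorem}
\begin{proof}
With exponents denoting repetition, let
\[
A=0^c\,1^w\,(0^{2w}1^{2w})^n\,0^w\,0^c,\qquad
B=0^c\,0^w\,(1^{2w}0^{2w})^n\,1^w\,0^c .
\]
Between the outer blocks $0^c$, the series are complementary. Each position
there is within $w$ of an adjacent block of that middle part, in which the two
series have exchanged values. So every row and every column has an admissible
cell with $A_i=B_j$. All vertex weights are therefore zero, and each series lies
within the envelopes of the other. As $C_k=0$, (\ref{eq:form}) is zero as well.

Each of the $2n$ blocks of length $2w$ lies in $Y$ and contains $w$ intervals
$[x,x+w]$. If $A=1$ and $B=0$ on the block, each such interval has $a=b'=1$ and
$a'=b=0$, so $\tau_x(A,B)=\delta(0,1)$. On the other blocks
$\tau_x(B,A)=\delta(0,1)$. Hence $T_k\ge2nw\,\delta(0,1)$, and by
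(\ref{eq:small}) both new bounds are at least this large.

The upper path compares $A_x$ with $B_{x+w}$. Read in blocks of length $w$ from
$x=c+1$, these two sequences are $(1001)^n10$ and $(1100)^n10$, and both are
zero elsewhere. They differ in $2n$ blocks, so
$\DTW_w(A,B)\le2nw\,\delta(0,1)$.
\end{proof}

\subsection{Envelope weightings}

Call a vertex weighting an \emph{envelope weighting} if $u_i=0$ whenever
$\LE^B_i\le A_i\le\UE^B_i$, and $v_j=0$ whenever $\LE^A_j\le B_j\le\UE^A_j$.
For the absolute distance, Theorem~\ref{thm:dominate} extends from particular
bounds to this whole class.

\begin{theorem}\label{thm:envelope}
If $\delta(x,y)=|x-y|$, every envelope weighting satisfies
\[
C_k+\sum_{i\in Y}u_i+\sum_{j\in Y}v_j\le\lbo^k_w(A,B).
\]
\end{theorem}
\begin{proof}
Here $\mu(s,t)=t-s$ if $s$ and $t$ are consecutive in $V$, and $\mu(s,t)=0$
otherwise. For a real $\theta$ strictly between consecutive values $s<t$, let
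$(\pm,\theta)$ stand for the level $(\pm,s,t)$. Then $\sum_K\mu(K)\nu(K)$ is the
integral over $\theta$ of the total toll at $(+,\theta)$ and $(-,\theta)$.

Let row $i\in Y$ \emph{claim} $(+,\theta)$ for $A_i-u_i<\theta<A_i$ if
$A_i>\UE^B_i$, and $(-,\theta)$ for $A_i<\theta<A_i+u_i$ if $A_i<\LE^B_i$. Let
column $j\in Y$ claim $(+,\theta)$ for $B_j<\theta<B_j+v_j$ if $B_j<\LE^A_j$,
and $(-,\theta)$ for $B_j-v_j<\theta<B_j$ if $B_j>\UE^A_j$. We ignore the
finitely many $\theta\in V$. Envelope values are attained at admissible cells,
so $u_i\le\kappa_i$ and $v_j\le\kappa'_j$. Hence each row or column is forced at
every level that it claims.

If row $i$ and column $j$ claim the same pair, then
\[
|A_i-B_j|\le|A_i-\theta|+|\theta-B_j|<u_i+v_j,
\]
so $(i,j)$ is not admissible. As in the proof of Theorem~\ref{thm:dominate}, an
obstacle $K$ at this level therefore forces at most $\nu(K)$ of the pair's
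claimants. So their number is at most the total toll at the level. Integrating
over $\theta$ and adding the two signs proves the theorem.
\end{proof}

The restriction to envelope weightings is needed. Take $w=1$,
$A=\langle0,0,1,2,2\rangle$ and $B=\langle0,0,0,2,2\rangle$. Every obstacle can
be avoided, so $\lbo^0_1(A,B)=0$, but row $3$ can carry weight one. In
particular, \lbo{} and \LB{New} are incomparable.

\subsection{Delayed copies}

\lbo{} is exact when one series is a delayed copy of the other and oscillates
slowly relative to the delay. The next theorem holds for every $\delta$
satisfying (\ref{eq:quad}), and its hypotheses refer to the extended series.

\begin{theorem}\label{thm:delay}
Let $B_j=A_{j-\Delta}$ for all $j\in\mathbb Z$, where $\Delta\ge0$. Suppose that
every maximal interval on which $A$ is weakly monotone and not constant has at
least $2\Delta$ elements. Then $\lbo^0_w(A,B)=\DTW_w(A,B)$ for every $w$.
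\end{theorem}
\begin{proof}
If $\Delta\le w$, the clipped pairs $(x,x+\Delta)$ form a path of cost zero, and
both sides vanish. Let $\Delta>w$. We show that every obstacle satisfies
$|P\cap(Q-w)|\le\nu(K)$. By (\ref{eq:layers}), the upper path then costs at most
$\sum_K\mu(K)\nu(K)$, which proves the theorem.

Consider a level $(+,s,t)$, the other sign being its mirror image. Then
$Q_0=Q-\Delta$ is a run of $\{i:A_i\le s\}$, and so is disjoint from $P$. In
particular, $P$ and $Q$ are not unbounded on the same side, so
$P\cap Q\subseteq[1,\ell]=Y$. As $N(K)\le|P\cap Q|$,
Observation~\ref{obs:toll} gives $\nu(K)=N(K)$.

We may assume that $P$ meets $Q-w=Q_0+(\Delta-w)$. Then $Q_0$ lies to the left
of $P$, and so $q'-p\le\Delta-1$. Somewhere between $Q_0$ and $P$, the series
$A$ has a strictly increasing step. The maximal nondecreasing interval through
that step lies in $[q-\Delta,p']$, because $A$ strictly decreases on entering
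$Q_0$ and on leaving $P$, where those ends are finite. Hence
$p'-q+\Delta+1\ge2\Delta$, and $p'-q\ge\Delta-1\ge q'-p$. It follows that
$N(K)=\min\{|P|,|Q|,q'-p+1-w\}^+$, which is at least $|P\cap(Q-w)|$ by
(\ref{eq:upper}).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Condition (\ref{eq:quad}) makes the DTW cost matrix a nonnegative combination of
rectangles. \lbp{} and the other envelope bounds recover part of the toll of the
large rectangles. \lbo{} recovers the whole toll of every rectangle, and for the
usual distances it does so in the same $O(\ell)$ time. \lbs{} obtains part of
this gain with one extra pass, for every distance satisfying (\ref{eq:quad}).

No toll can be raised, so a better bound from this decomposition must account
for several obstacles together. There is also a limit on what any fast bound can
guarantee. Wang \cite[Theorem~1.1 and Remark~3.1]{wang} shows, under the Gap
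Block Disjointness Hypothesis, that no deterministic near-linear time algorithm
approximates unwindowed DTW within a factor $O(\ell^\varepsilon)$ for any
$\varepsilon<1/3$, even for the absolute distance on $\{0,1,2\}$.

Algorithm~\ref{alg:obstacle} does more work per element than the earlier
bounds. Whether the extra pruning repays that work in nearest neighbor search,
and how much of it \lbs{} already provides, are questions for experiment.

\end{document}
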